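\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,booktabs}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{A}_T}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large\bf Sharp Limits on the Accuracy of the Attack-Free Filter in Temporal Logic Control under Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the accuracy of the attack-free member of a bank of extended Kalman filters when one controller enforces a Gaussian distribution temporal logic specification for all fault patterns. The input then depends on sensors that this filter omits, and its covariance need not describe its error. We define a stiffness $\kappa$ from the Riccati equation. For plants that are affine in the state and have finite stiffness, we prove that under every controller and attack the long-run tail of the normalized squared error is at most that of a chi-square variable with $\kappa$ degrees of freedom. We then show that this bound cannot be improved. For each $\kappa\geq2$ we construct a planar wheeled robot whose filters report the identity covariance, and a lane-keeping specification that can be met with probability one. Against every controller that achieves probability one, a causal adversary that knows the state can bring the tail arbitrarily close to the bound. It can also force a long-run mean square error of $\sqrt\kappa/7$ on every estimator, which is optimal within a factor of $14$. If the half-width of the lane is at most a quarter of a standard deviation, no attack is needed: every controller with failure probability $\epsilon<1/2$ raises the average squared error of the filters to $\kappa/16$ or more, with probability at least $1-2\epsilon$. When the fault pattern is known, the same specification is met with mean square error $2$.
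\end{abstract}

\section{Introduction}\label{sec:intro}

Cyber-physical systems often act on noisy measurements, some of which may be controlled by an adversary. Gaussian distribution temporal logic (GDTL) \cite{leahy} specifies tasks for noisy systems through the mean and covariance of a filter. For example, a robot may be asked to keep its estimate in a lane and to keep the trace of its covariance small.

Niu, Li, and Clark \cite{nlc} proposed a GDTL synthesis method for systems under sensor attacks. It runs one extended Kalman filter (EKF) for each fault pattern, so that at least one filter reads no corrupted sensor, and it chooses a common input for the filters. Their guarantee is conditioned on the estimation errors staying below given thresholds. One would like to improve it by removing the conditioning, or by tightening the margins toward those that suffice when the fault pattern is known. Either improvement is useful only if the covariance of the attack-free filter still describes its error.

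For linear time-invariant plants this is automatic, since the input cancels from the error dynamics. For a nonlinear plant the input can rotate the error. An input that serves several filters depends on sensors that the attack-free filter omits, so the rotation can be correlated with the error itself. The Riccati equation does not account for this correlation.

In this paper, we determine the worst case of this effect, and we construct a system on which the specification forces it. The governing quantity is a stiffness $\kappa$, which compares the total mixing rate of the filter error with its slowest rate. It is at least the state dimension $n$, and it can be arbitrarily large when $n=2$. Our contributions are as follows.
\begin{itemize}
\item For plants that are affine in the state and have finite stiffness, we bound the long-run tail of the normalized squared error by the $\chi^2_\kappa$ tail, for all controllers and attacks. We also bound the mean time to leave a confidence ellipsoid. Both bounds extend to nonlinear plants under a condition on the linearization error (Theorem~\ref{thm:upper}).
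\item We construct a wheeled robot and a lane-keeping formula that can be satisfied with probability one (Proposition~\ref{prop:feasible}). If the lane is narrow, every controller with failure probability $\epsilon<1/2$ incurs a squared error of order $\kappa$, with probability at least $1-2\epsilon$, although no sensor is attacked (Theorem~\ref{thm:noattack}).
\item For a lane of any width, we give linear attacks under which every probability-one controller comes arbitrarily close to both worst-case bounds (Theorem~\ref{thm:attack}).
\item We show that replacing the filter does not remove the loss. On this robot, under any probability-one controller, the minimax long-run mean square error over all estimators is between $\sqrt\kappa/7$ and $2\sqrt\kappa$ (Theorem~\ref{thm:all}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} states the model and the problem. Section~\ref{sec:sol} proves the bounds. Section~\ref{sec:case} evaluates them for the robot, and Section~\ref{sec:conclusion} concludes.

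\section{Related Work}\label{sec:related}

Banks of filters are a standard tool against sensor attacks. For linear plants with enough sensor redundancy, Mishra et al.\ \cite{mishra} attain the error of the worst attack-free Kalman filter. They discard the known input at the outset, a step that our results show to be specific to their setting. The method of \cite{nlc} builds on the fault-tolerant barrier functions of \cite{clz}, which apply such banks to nonlinear plants. So, Clark, and Fan \cite{so} refuted an almost-sure invariance theorem that is invoked in \cite{nlc}. We use none of these synthesis theorems, and our lower bounds do not depend on how the controller is designed. Stealthy attacks on nonlinear systems are studied in \cite{khazraei}, where the estimator receives the false data. The filter that we attack receives none.

Reif et al.\ \cite{reif} bound the EKF error using the Lyapunov function that we also use. Mean square and concentration bounds under contraction assumptions appear in \cite{delmoral,karvonen}. These are upper bounds, and \cite{karvonen} reports that they appear very conservative in simulation. We identify the exact worst-case long-run tail when the input may use information outside the filter, and we show that it can be forced.

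The inconsistency of the EKF in mapping \cite{julier} is caused by linearization. Our example has no linearization error. Its filter is exact for inputs that depend only on the filter's own data \cite{ls}, a property that underlies recent work on bilinear observation models \cite{maynard}. A closer analogue is the loss of accuracy of least squares under adaptively chosen regressors \cite{laiwei,lattimore}. There the design depends on the observed data and the Bayesian posterior remains exact. Here the prior is correct and the posterior computed by the filter is not.

Two ingredients of our proofs are borrowed. Noise that is kept tangential to a vector increases its length deterministically, as exploited in \cite{fkr,cox}. Our test function solves the Stein equation of the chi-square law; see \cite{gaunt}. To our knowledge, the comparison in Theorem~\ref{thm:upper} and the lower bounds are new.

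\section{Preliminaries and Problem Formulation}\label{sec:prelim}

This section describes the plant, the filter bank, and the notion of correctness, following \cite{nlc}.

\subsection{System Model}

\textbf{Notations.} We write $[x]_k$ for the $k$-th entry of $x$ and $\|x\|$ for its Euclidean norm. The time average of a process is $\Av(X)=\frac1T\int_0^TX_t\,dt$, and limits of averages are taken as $T\to\infty$. The distribution function of the chi-square law with $\kappa>0$ degrees of freedom is $F_\kappa$.

The state $x_t\in\mathbb R^n$ and the output $y_t$ obey
\begin{align*}
dx_t&=\bar f(x_t,u_t)\,dt+Q^{1/2}dW_t,\\
dy_t&=(cx_t+a_t)\,dt+R^{1/2}dV_t,
\end{align*}
where $\bar f(x,u)=f(x)+g(x)u$ is continuously differentiable, $Q,R\succ0$, and $W,V$ are independent Brownian motions. The attack $a_t$ is supported inside one of the fault patterns $r_1,\dots,r_m$. The pattern is fixed and unknown to the controller. The attack may start at any time or never, so $a\equiv0$ is consistent with every pattern. The adversary is causal: it may use the past and present of the state and the noises, but not their future.

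A \emph{policy} maps past outputs, and possibly an independent random seed, to the input. A \emph{run} is a weak solution of the closed loop on $[0,\infty)$ in which $u$ is locally integrable and $a$ is progressively measurable and locally square integrable. We consider only policies that have an attack-free run, that is, a run with $a\equiv0$.

\subsection{Extended Kalman Filter}

Let $y_i$, $c_i$, and $R_i$ be obtained by deleting the sensors in $r_i$, and let $S_i=c_i^\top R_i^{-1}c_i$. Filter $i$ is
\begin{align*}
d\hat x_i&=\bar f(\hat x_i,u)\,dt+P_ic_i^\top R_i^{-1}(dy_i-c_i\hat x_i\,dt),\\
\dot P_i&=A_iP_i+P_iA_i^\top+Q-P_iS_iP_i,
\end{align*}
with $A_i=\frac{\partial\bar f}{\partial x}(\hat x_i,u)$ and $P_i\succ0$. Its error is $e_i=x-\hat x_i$. When the attack lies in $r_i$, we call filter $i$ \emph{attack-free} and often drop the index. We define
\begin{align*}
z&=P^{-1/2}e,\qquad Z=\|z\|^2,\\
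\Delta&=\bar f(x,u)-\bar f(\hat x,u)-Ae,\\
M&=P^{-1/2}QP^{-1/2}+P^{1/2}SP^{1/2}.
\end{align*}
If $\bar f$ is affine in $x$, then $\Delta=0$. If the covariance describes the error correctly, then $Z$ has the $\chi^2_n$ law.

\begin{definition}[Stiffness]
A filter has rate $\lambda>0$ and stiffness $\kappa$ in a run if, almost surely, $M_t\succeq\lambda I$ and $\tr M_t\leq\kappa\lambda$ for all $t$.
\end{definition}

Necessarily $\kappa\geq n$. Such constants exist whenever $\beta_1I\preceq P_t\preceq\beta_2I$ for some $\beta_1,\beta_2>0$.

\subsection{GDTL and Problem Formulation}

A GDTL formula is built from predicates on the belief $(\hat x,P)$. We need only conjunction and the operator $\Box$, which requires a predicate to hold at all times. We read Problem~1 of \cite{nlc} as follows.

\begin{definition}[Correct Policy]
A policy is $\epsilon$-correct for $\varphi$ if, for every $i$ and every run whose attack lies in $r_i$, the belief of filter $i$ satisfies $\varphi$ with probability at least $1-\epsilon$.
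\end{definition}

Requiring every filter to satisfy $\varphi$ is a stronger demand, so our lower bounds also hold under that reading.

\begin{problem}
Given the covariance of the attack-free filter, determine how large its error can be, and how much of this error a specification can force on every $\epsilon$-correct policy.
\end{problem}

\section{Solution Approach}\label{sec:sol}

We first prove an upper bound for all policies. We then construct the robot and show that its specification is satisfiable. The last two subsections prove the lower bounds for the EKF and for arbitrary estimators.

\subsection{A Chi-Square Bound for All Policies and Attacks}

We begin with the test functions. For $\gamma>0$, define
\begin{align*}
\psi_-(s)&=\frac{F_\kappa(s)}{2sF_\kappa'(s)},\qquad
\psi_+(s)=\frac{1-F_\kappa(s)}{2sF_\kappa'(s)},\\
\psi_\gamma(s)&=\begin{cases}(1-F_\kappa(\gamma))\,\psi_-(s),&0\leq s\leq\gamma,\\
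F_\kappa(\gamma)\,\psi_+(s),&s>\gamma.\end{cases}
\end{align*}
For a function $\psi$, let $\mathcal T\psi=2s\psi'+(\kappa-s)\psi$ and $\zeta_\psi=\psi-2\psi'$. At $s=\gamma$ we use the left derivative.

\begin{lemma}\label{lem:stein}
We have $\mathcal T\psi_-=1$ and $\mathcal T\psi_\gamma=1-F_\kappa(\gamma)-\one\{s>\gamma\}$. Both $\psi_-$ and $\psi_\gamma$ are positive and continuous on $[0,\infty)$ and satisfy $\zeta_\psi>0$. The functions $(1+s)\psi_\gamma$ and $\zeta_{\psi_\gamma}$ are bounded.
\end{lemma}
\begin{proof}
Since $(2sF_\kappa')'=(\kappa-s)F_\kappa'$, we have $\mathcal T\psi=(2sF_\kappa'\psi)'/F_\kappa'$. This gives both identities. The two branches of $\psi_\gamma$ agree at $\gamma$. With $I_-=[0,1]$ and $I_+=[1,\infty)$, a change of variables gives
\begin{align*}
\psi_\pm(s)&=\tfrac12\int_{I_\pm}t^{\kappa/2-1}e^{s(1-t)/2}\,dt,\\
\zeta_{\psi_\pm}(s)&=\tfrac12\int_{I_\pm}t^{\kappa/2}e^{s(1-t)/2}\,dt>0.
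\end{align*}
Thus $\psi_-$ is smooth at $0$ and $\zeta_{\psi_+}$ is decreasing. Finally, $s\psi_+(s)=\frac12\int_0^\infty(1+t/s)^{\kappa/2-1}e^{-t/2}dt$ is bounded on $[\gamma,\infty)$.
\end{proof}

For $\rho\in(0,1]$, we use the following condition on the linearization error:
\begin{equation}\label{eq:lin}
2e^\top P^{-1}\Delta\leq(1-\rho)\lambda Z.
\end{equation}
It holds with $\rho=1$ when the plant is affine in the state. Let $\tau_\gamma=\inf\{t:Z_t\geq\gamma\}$.

\begin{theorem}\label{thm:upper}
Consider any run of any policy in which the attack-free filter has rate $\lambda$ and stiffness $\kappa$.
\begin{enumerate}
\item If \eqref{eq:lin} holds at all times, then almost surely
\[\limsup\Av(\one\{Z>\gamma\})\leq1-F_\kappa(\rho\gamma).\]
\item If \eqref{eq:lin} holds whenever $Z\leq\gamma$, then
\begin{equation}\label{eq:exit}
\E\tau_\gamma\geq\frac1\lambda\,\E\int_{Z_0\wedge\gamma}^{\gamma}\psi_-(\rho s)\,ds.
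\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The error has drift $(A-PS)e+\Delta$ and noise covariance $Q+PSP$. Also,
\[\tfrac{d}{dt}P^{-1}=-P^{-1}A-A^\top P^{-1}-P^{-1}QP^{-1}+S.\]
In It\^o's formula for $Z=e^\top P^{-1}e$ the terms containing $A$ cancel, and
\[dZ=(\tr M-z^\top Mz+2e^\top P^{-1}\Delta)\,dt+d\Gamma,\]
where $\Gamma$ is a local martingale with $d\langle\Gamma\rangle=4z^\top Mz\,dt$. By \eqref{eq:lin}, the drift is at most $\kappa\lambda-\rho z^\top Mz$.

Let $\psi$ be $\psi_-$ or $\psi_{\rho\gamma}$, and let $\Phi(s)=\int_0^s\psi$. Since $\Phi$ is $C^1$ and piecewise $C^2$, It\^o's formula applies. Because $\psi\geq0$, the drift of $\Phi(\rho Z)$ is at most $\rho\kappa\lambda\psi-\rho^2\zeta_\psi z^\top Mz$, with the functions evaluated at $\rho Z$. Using $\mathcal T\psi=\kappa\psi-s\zeta_\psi$, we obtain
\begin{multline}\label{eq:key}
d\Phi(\rho Z)\leq\rho\lambda\,\mathcal T\psi(\rho Z)\,dt+\rho\psi(\rho Z)\,d\Gamma\\
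-\rho^2\zeta_\psi(\rho Z)\,z^\top(M-\lambda I)z\,dt.
\end{multline}
Equality holds when $\Delta=0$, $\rho=1$, and $\tr M=\kappa\lambda$. By Lemma~\ref{lem:stein}, the last term is nonpositive.

For 1), take $\psi=\psi_{\rho\gamma}$. The martingale term has a bounded quadratic variation rate, since $z^\top Mz\leq\kappa\lambda Z$ and $s\psi(s)^2$ is bounded. Its integral over $[0,T]$ is therefore $o(T)$ almost surely. Integrating \eqref{eq:key}, dividing by $T$, and using $\Phi\geq0$ proves the claim.

For 2), we may assume $\E\tau_\gamma<\infty$. Take $\psi=\psi_-$ and stop at $\tau_\gamma$. This gives $\E[\Phi(\rho\gamma)-\Phi(\rho(Z_0\wedge\gamma))]\leq\rho\lambda\E\tau_\gamma$, which is \eqref{eq:exit}.
\end{proof}

Part 2) covers the usual small-noise setting of \cite{reif,nlc}. Suppose that $\beta_1I\preceq P\preceq\beta_2I$, and that $\|\Delta\|\leq k_\Delta\|e\|^2$ for $\|e\|^2\leq\beta_2\gamma$. Then \eqref{eq:lin} holds on $\{Z\leq\gamma\}$ with $1-\rho=2k_\Delta\beta_2\sqrt{\gamma/\beta_1}/\lambda$, provided that this number is less than one. It tends to zero when $Q$, $R$, and $P$ are scaled down together.

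\subsection{A Wheeled Robot with a Satisfiable Specification}

Fix $\kappa\geq2$ and let $\Lambda=\operatorname{diag}(1,\kappa-1)$. A unicycle has speed $v$ and turn rate $\omega$. The state $x\in\mathbb R^2$ is the position of a marker in the body frame, with $[x]_1$ along the heading and $[x]_2$ lateral. Let $J$ be the rotation by $\pi/2$, $\Omega=-\omega J$, and $\iota=(1,0)^\top$. The robot carries three sensor units:
\begin{align*}
dx&=(\Omega x-v\iota)\,dt+\Lambda^{1/2}dW,\qquad x_0\sim\mathcal N(0,I),\\
dy^k&=(x+a^k)\,dt+(w_k\Lambda)^{-1/2}dV^k,\qquad k=1,2,3.
\end{align*}
Here $w_2=w_3=1/2$ and $w_1=w\geq1/2$. The units are identical when $w=1/2$. For $i=1,2$, pattern $r_i$ consists of unit $i$. Unit 3 is never attacked, so the baseline filter of \cite{nlc} is available.

Let $p=(w+1/2)^{-1/2}$, so that $S_1=\Lambda$ and $S_2=\Lambda/p^2$. Since $\Omega$ is skew-symmetric, $P_1=I$ and $P_2=pI$ solve the Riccati equations for every input. We start the filters at these covariances and at $\hat x_i=0$. Each unit observes the whole state and $\Delta=0$, so Assumption~1 of \cite{nlc} holds. Filter 1 has $M=2\Lambda$, and hence rate $2$ and stiffness $\kappa$. From now on, $Z=\|e_1\|^2$ refers to filter 1.

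For $\delta>0$, the specification is
\begin{equation}\label{eq:spec}
\varphi=\Box(|[\hat x]_2|\leq\delta)\wedge\Box(\tr P\leq2).
\end{equation}
The second conjunct always holds. The first asks that the estimated marker stay in a lane around the axis of the robot.

\begin{proposition}\label{prop:feasible}
For all $\kappa\geq2$, $w\geq1/2$, and $\delta>0$, there is a $0$-correct policy for $\varphi$. If the pattern is known to be $r_1$, there is a policy under which filter 1 satisfies $\varphi$ almost surely and $e_{1,t}\sim\mathcal N(0,I)$ for all $t$.
\end{proposition}
\begin{proof}
Define the odometry by $\dot\theta=\omega$ and $\dot o=ve^{\theta J}\iota$, and let $X_i=o+e^{\theta J}\hat x_i$. Then $|[\hat x_i]_2|$ is the distance from $X_i$ to the \emph{axis}, the line through $o$ with direction $e^{\theta J}\iota$. The rotated errors $e^{\theta J}e_i$ solve linear equations whose coefficients are bounded for every input. The drift of $X_i$ is a bounded linear function of $e_i$ and $a$, and its diffusion coefficient is bounded. Hence, on bounded time intervals, $X_1$ and $X_2$ are almost surely H\"older continuous with exponent $2/5$. This holds up to any accumulation point of the switching times below.

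The robot rests until one of the $X_i$ is at distance $\delta/2$ from the axis. It then selects, from a countable dense list, the first line $\ell$ that is not parallel to the axis and passes within $\delta/8$ of both $X_i$. Let $X_i'$ be the projection of $X_i$ onto $\ell$ at this time. The robot drives to the intersection of $\ell$ with the axis, and turns onto $\ell$ through an angle of at most $\pi/2$. During this maneuver, the distance from $X_i'$ to the axis decreases from at most $5\delta/8$ to zero.

The maneuver is executed in stages $k=1,2,\dots$. In stage $k$, the speeds are set so that the rest of the maneuver takes time $8^{-k}$. If either $X_i$ moves by $2^{-k}\delta/8$ during the stage, stage $k+1$ begins. The $X_i$ therefore move by at most $\delta/8$ in total. They stay within $7\delta/8$ of the axis and end within $\delta/4$ of it.

Since $8^{-2k/5}=o(2^{-k})$, H\"older continuity implies that some stage finishes. Between maneuvers an estimate must move by $\delta/4$, so maneuvers do not accumulate. The input is thus piecewise constant and locally bounded, the closed loop can be solved between switching times, and both filters satisfy $\varphi$ in every run.

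If the pattern is known to be $r_1$, apply the same rule to $X_1$ alone. The input then depends only on $y^2$ and $y^3$. For a system that is affine in the state, with a Gaussian initial state and bounded coefficients determined by the observed past, the conditional law is the Gaussian law given by the Kalman--Bucy equations \cite[Ch.~12]{ls}. Setting $u$ to zero once it exceeds a bound, and letting the bound grow, gives $e_{1,t}\sim\mathcal N(0,I)$.
\end{proof}

We now record the error dynamics. For an attack $a=a^1$ on unit 1, including $a\equiv0$,
\begin{equation}\label{eq:e1}
de_1=(\Omega-\Lambda)e_1dt+\Lambda^{1/2}\Big(dW-\frac{dV^2+dV^3}{\sqrt2}\Big).
\end{equation}
In an attack-free run,
\begin{multline}\label{eq:e2}
de_2=(\Omega-\Lambda/p)e_2dt\\
+\Lambda^{1/2}\big(dW-p\sqrt w\,dV^1-p\,dV^3/\sqrt2\big).
\end{multline}
Both equations have noise covariance $2\Lambda$. Let $D=\hat x_2-\hat x_1=e_1-e_2$. When $w=1/2$,
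\begin{equation}\label{eq:D}
dD=(\Omega-\Lambda)D\,dt+\tfrac12\Lambda a\,dt+\Lambda^{1/2}\frac{dV^1-dV^2}{\sqrt2}.
\end{equation}
The next lemma treats equations of this form uniformly in the input.

\begin{lemma}\label{lem:skew}
Let $d\xi=(\Omega_t-G)\xi\,dt+H\,dB$, where $B$ is a Brownian motion, $\Omega_t$ is adapted, locally integrable, and skew-symmetric, $G\succeq0$ and $H$ are constant, and $\xi_0$ is Gaussian. Let $h=\tr HH^\top$.
\begin{enumerate}
\item For each $T$ there is $\eta>0$ with $\sup_{t\leq T}\E e^{\eta\|\xi_t\|^2}<\infty$.
\item If $G\succ0$, then $\|\xi_T\|^2/T\to0$ and $\Av(\xi^\top G\xi)\to h/2$ almost surely.
\item If $G=0$ and $\xi_0=0$, then $\E\|\xi_t\|^2=ht$ and $\E\|\xi_t\|^4\leq3h^2t^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $U=\|\xi\|^2$ we have
\begin{equation}\label{eq:U}
dU=(h-2\xi^\top G\xi)\,dt+d\Gamma,\qquad d\langle\Gamma\rangle\leq4hU\,dt.
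\end{equation}
Let $\eta_t=\eta_0/(1+2h\eta_0t)$. Then $\exp(\eta_tU_t-h\eta_0t)$ is a nonnegative local supermartingale, which is integrable at $t=0$ for small $\eta_0$. This proves 1).

The drift of $U^2$ is at most $6hU-4\lambda_{\min}(G)U^2$. This proves 3), and shows that $\sup_t\E U_t^2<\infty$ when $G\succ0$. In that case $\int_0^Td\Gamma_t/(1+t)$ is bounded in $L^2$, so $\Gamma_T/T\to0$ by Kronecker's lemma. Doob's inequality bounds $\E\sup_{[k,k+1]}U^2$ uniformly in $k$, so $U_T/T\to0$ by the Borel--Cantelli lemma. Integrating \eqref{eq:U} proves 2).
\end{proof}

Applied to \eqref{eq:e1}, Lemma~\ref{lem:skew} gives the balance
\begin{equation}\label{eq:balance}
\Av([e_1]_1^2)+(\kappa-1)\Av([e_1]_2^2)\to\kappa.
\end{equation}
Thus any lateral variance that the input suppresses reappears along the heading, multiplied by $\kappa-1$. The next lemma gives the corresponding statement for the tail.

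\begin{lemma}\label{lem:transfer}
In a run whose attack lies in $r_1$, let $b=\limsup\Av([e_1]_2^2)$. Almost surely,
\begin{align*}
\liminf\Av(Z)&\geq\kappa-(\kappa-2)b,\\
\liminf\Av(\one\{Z>\gamma\})&\geq1-F_\kappa(\gamma)-C_0b,
\end{align*}
where $C_0=(\kappa-2)\sup\zeta_{\psi_\gamma}$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:balance}. For the robot, \eqref{eq:key} is an equality and reads
\begin{equation}\label{eq:keyrobot}
d\Phi(Z)=2\big(\mathcal T\psi-(\kappa-2)\zeta_\psi[e_1]_2^2\big)dt+\psi\,d\Gamma.
\end{equation}
Take $\psi=\psi_\gamma$. Since $\psi_\gamma$ is bounded, Lemma~\ref{lem:skew} gives $\Phi(Z_T)/T\to0$. The martingale term is $o(T)$ as before, and averaging proves the second bound.
\end{proof}

\subsection{Lower Bounds for Every Correct Policy}

We first show that a correct policy must keep both estimates in the lane, and so must align the robot with $D$. Let $\mathcal E$ be the event that $|[\hat x_1]_2|\leq\delta$ and $|[\hat x_2]_2|\leq\delta$ at all times. On $\mathcal E$, we have $|[D]_2|\leq2\delta$.

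\begin{lemma}\label{lem:capture}
Fix an $\epsilon$-correct policy for $\varphi$ and an attack-free run. Then $\mathbb P(\mathcal E)\geq1-2\epsilon$.

Let $a$ be a causal functional of $x_0$, $W$, $y$, the seed, and additional independent random variables. Suppose that in the attack-free run, for each $T$, there is $\eta>0$ with $\sup_{t\leq T}\E e^{\eta\|a_t\|^2}<\infty$. Then there is a run with attack $a$ on unit 1 whose law is equivalent to the attack-free law on every finite horizon. If $\epsilon=0$, then $\mathbb P(\mathcal E)=1$ in this run.
\end{lemma}
\begin{proof}
The attack-free run is consistent with both patterns, so the first claim is a union bound.

Realize this run on the canonical space of the listed variables. The state, the estimates, and the $V^k$ are causal functionals of them. By Jensen's inequality, Novikov's condition for $\int((w\Lambda)^{1/2}a)^\top dV^1$ holds on short time intervals, so its stochastic exponential is a martingale \cite[Sec.~3.5]{ks}. The resulting measures on finite horizons are consistent and extend to the canonical space. By Girsanov's theorem, the new measure gives $y^1$ the additional drift $a$ and leaves the other equations unchanged. If $\epsilon=0$, then $\mathcal E$ is a countable intersection of finite-horizon events of probability one under both measures.
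\end{proof}

Our first lower bound involves no attack. It is caused only by the controller's ignorance of the fault pattern.

\begin{theorem}\label{thm:noattack}
Let $\epsilon<1/2$ and $\gamma>0$. In every attack-free run of every $\epsilon$-correct policy for $\varphi$, the following hold with probability at least $1-2\epsilon$.
\begin{enumerate}
\item If the units are identical, then
\[\liminf\Av\Big(\frac{\|e_1\|^2+\|e_2\|^2}{2}\Big)\geq\Big(\frac18-\delta^2\Big)\kappa.\]
\item For every $w\geq1/2$,
\[\liminf\Av(\one\{Z>\gamma\})\geq1-F_\kappa(\gamma)-C_0(8\delta^2+4p).\]
\end{enumerate}
\end{theorem}
\begin{proof}
We argue on $\mathcal E$. For 1), Lemma~\ref{lem:skew} and \eqref{eq:D} give $\Av(D^\top\Lambda D)\to\kappa/2$. The claim follows from
\[2(\|e_1\|^2+\|e_2\|^2)\geq\|D\|^2\geq D^\top\Lambda D-4\delta^2(\kappa-2).\]

For 2), Lemma~\ref{lem:skew} and \eqref{eq:e2} give $\Av(e_2^\top\Lambda e_2)\to p\kappa$. Hence $\limsup\Av([e_2]_2^2)\leq p\kappa/(\kappa-1)\leq2p$. Since $e_1=D+e_2$, we have $b\leq8\delta^2+4p$, and Lemma~\ref{lem:transfer} applies.
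\end{proof}

Part 2) approaches the bound of Theorem~\ref{thm:upper} as the lane narrows and unit 1 becomes more precise. Filter 1 never reads that unit.

For probability-one policies, an adversary achieves the same effect with identical units and a lane of any width. It places the false estimate far away in the direction of the error of filter 1. Let $\tau^*$ be the right-hand side of \eqref{eq:exit} for $\lambda=2$ and $\rho=1$.

\begin{theorem}\label{thm:attack}
Let $w=1/2$ and $\delta,\gamma>0$. For $N\geq1$, consider the attack
\begin{equation}\label{eq:attack}
a=-2N^2(D-Ne_1)
\end{equation}
on unit 1. Every $0$-correct policy for $\varphi$ has a run under this attack in which, almost surely,
\begin{align*}
\liminf\Av(\one\{Z>\gamma\})&\geq1-F_\kappa(\gamma)-C/N^2,\\
\liminf\Av(Z)&\geq\kappa-C/N^2.
\end{align*}
Moreover, $\E\tau_\gamma\leq\tau^*+C/N^2$ for $N\geq C$. The constant $C$ depends only on $\kappa$, $\gamma$, and $\delta$.
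\end{theorem}
\begin{proof}
The attack is linear in $e_1$ and $e_2$. By Lemmas~\ref{lem:skew} and~\ref{lem:capture}, there is a run under it with $\mathbb P(\mathcal E)=1$. Let $\xi=D-Ne_1$. By \eqref{eq:e1} and \eqref{eq:D}, $\xi$ has the form in Lemma~\ref{lem:skew} with
\[G=(1+N^2)\Lambda,\qquad HH^\top=(2N^2-N+1)\Lambda.\]
Thus $h\leq2\kappa(1+N^2)$ and $\lim\Av(\xi^\top\Lambda\xi)\leq\kappa$, which gives $\limsup\Av([\xi]_2^2)\leq2$. On $\mathcal E$,
\begin{equation}\label{eq:lateral}
N^2[e_1]_2^2\leq8\delta^2+2[\xi]_2^2.
\end{equation}
Hence $b\leq(8\delta^2+4)/N^2$, and Lemma~\ref{lem:transfer} gives the first two claims.

For any bounded stopping time $\sigma$, \eqref{eq:U} and $\E\|\xi_0\|^2=2N^2$ give
\begin{equation}\label{eq:energy}
\E\int_0^\sigma\xi^\top\Lambda\xi\,dt\leq1+\kappa\E\sigma.
\end{equation}
Take $\sigma=\tau_\gamma\wedge T$ and apply \eqref{eq:keyrobot} with $\psi=\psi_-$. We have $\E[\Phi(Z_\sigma)-\Phi(Z_0)]\leq2\tau^*$, and $\zeta_{\psi_-}$ is bounded on $[0,\gamma]$. With \eqref{eq:lateral} and \eqref{eq:energy}, this yields
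\[\E\sigma\leq\tau^*+C'(1+\E\sigma)/N^2\]
for a constant $C'$. Rearranging and letting $T\to\infty$ proves the last claim.
\end{proof}

\begin{remark}
Append $n-2$ uncontrolled coordinates, each with the same noise and sensors as $[x]_1$. This raises the stiffness by $n-2$ and leaves the term in $[e_1]_2^2$ in \eqref{eq:keyrobot} unchanged. Hence both parts of Theorem~\ref{thm:upper}, with $\rho=1$, are sharp for every $n\geq2$ and every real stiffness that is at least $n$.
\end{remark}

\begin{remark}
The attack \eqref{eq:attack} is detectable, but a $0$-correct policy cannot stop serving filter 2 on finite evidence. For $0<\epsilon<1/2$, a finite-horizon version remains. By \eqref{eq:energy}, the relative entropy of the attacked run on $[0,T]$ with respect to the attack-free run is $\frac14\E\int_0^Ta^\top\Lambda a\,dt\leq N^4(1+\kappa T)$. By the data processing inequality, \eqref{eq:lateral} fails somewhere on $[0,T]$ with probability at most $(N^4(1+\kappa T)+\log2)/\log(1/(2\epsilon))$.
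\end{remark}

\subsection{A Lower Bound for Every Estimator}

The attack \eqref{eq:attack} reveals the error through $y^1$, so a better estimator could decode it. We now modify the attack so that it reveals the line on which the state lies, but not the side.

\begin{theorem}\label{thm:all}
Let $w=1/2$ and $\delta>0$. There is a randomized attack on unit 1, depending only on $\kappa$ and $\delta$, with the following property. Every $0$-correct policy for $\varphi$ has a run under this attack in which every causal estimator $\check x$ based on the outputs and inputs satisfies
\[\liminf\Av\big(\E\|x-\check x\|^2\big)\geq\sqrt\kappa/7.\]
This holds even if the estimator knows the fault pattern and the attack strategy. Conversely, one observer achieves $\E\|x_t-\check x_t\|^2\leq2\sqrt\kappa$ for all $t$ in every run of every policy.
\end{theorem}
\begin{proof}
We divide the lower bound into three steps. The letter $C$ denotes constants that depend only on $\kappa$ and $\delta$.

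\underline{\emph{Step I: The attack.}} Let $L=\sqrt{3/(8\kappa)}$. The adversary draws secret, independent, uniform signs $\varsigma_0,\varsigma_1,\dots$. On the period $[jL,(j+1)L)$, it computes
\[dY=\Omega Y\,dt+\Lambda^{1/2}\varsigma_j\,dW,\qquad Y_{jL}=0.\]
For a large gain $N$, it sets $\xi=D-NY$ and injects
\[a=-e_1+2D-2N^2\Lambda^{-1}\xi.\]
This is linear in $e_1$, $e_2$, and $Y$. By Lemmas~\ref{lem:skew} and~\ref{lem:capture}, there is a run under it with $\mathbb P(\mathcal E)=1$. The process $\tilde W=\varsigma_j(W-W_{jL})$ is a Brownian motion on the period, so Lemma~\ref{lem:skew} gives
\begin{equation}\label{eq:Ymom}
\E\|Y_{jL+s}\|^2=\kappa s,\qquad\E\|Y_{jL+s}\|^4\leq3\kappa^2s^2.
\end{equation}

\underline{\emph{Step II: The robot aligns with $Y$.}} Within a period, \eqref{eq:D} gives
\begin{multline*}
d\xi=(\Omega-N^2I)\xi\,dt-\tfrac12\Lambda e_1\,dt\\
+\Lambda^{1/2}\big((dV^1-dV^2)/\sqrt2-N\,d\tilde W\big).
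\end{multline*}
By \eqref{eq:e1}, $\E\|e_1\|^2\leq\kappa$ at all times. It\^o's formula and Young's inequality then give $\frac d{dt}\E\|\xi\|^2\leq-N^2\E\|\xi\|^2+CN^2$. With $k_j=\E\|\xi_{jL}\|^2$, we obtain
\[\E\|\xi_{jL+s}\|^2\leq e^{-N^2s}k_j+C,\qquad0\leq s<L.\]
At the end of the period, $\xi$ jumps by $N$ times the final value of $Y$. Hence $k_0=0$ and
\[k_{j+1}\leq2(e^{-N^2L}k_j+C)+2N^2\kappa L.\]
If $e^{-N^2L}\leq1/4$, then $k_j\leq CN^2$ for all $j$, and the integral of $\E\|\xi\|^2$ over any period is at most $C$. Since $N|[Y]_2|\leq2\delta+\|\xi\|$ on $\mathcal E$,
\begin{equation}\label{eq:Ylat}
(\kappa-2)\int_0^L\E[Y_{jL+s}]_2^2\,ds\leq C/N^2.
\end{equation}

\underline{\emph{Step III: The sign stays hidden.}} Fix $j$. We give the estimator additional information. For $t$ in period $j$, let $\mathcal H_t$ be generated by the seed, $x_0$, the earlier signs, the path of $W$ up to $jL$, and the paths of $\tilde W$ and $y$ up to $t$. The sign $\varsigma_j$ is uniform and independent of $\mathcal H_{jL}$, since the change of measure on $[0,jL]$ does not involve it.

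The processes $u$, $\hat x_1$, $\hat x_2$, and $Y$ are adapted to $\mathcal H$. So is $\bar x=x-\varsigma_jY$, because $\dot{\bar x}=\Omega\bar x-v\iota$ and $\bar x_{jL}=x_{jL}$. The drift of $y^1$ is $\hat x_1+2D-2N^2\Lambda^{-1}\xi$, which is also adapted. The sign therefore enters the observations $(\tilde W,y)$ only through
\[dy^k=(\bar x+\varsigma_jY)\,dt+(\Lambda/2)^{-1/2}dV^k,\qquad k=2,3.\]

Let $\pi_t=\E[\varsigma_j\mid\mathcal H_t]$. For a constant signal, the filtering equation \cite{fkk} states that the increment of the conditional mean is the conditional covariance between the signal and the normalized observation drift, times the innovation increment. We apply it after localizing by $\mathcal H$-stopping times that bound the drifts. The covariance is $(1-\pi^2)(\Lambda/2)^{1/2}Y$ for each of units 2 and 3, and zero for the other observations. Hence $\pi$ is a martingale with $\pi_{jL}=0$ and
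\[d\langle\pi\rangle=(1-\pi^2)^2\,Y^\top\Lambda Y\,dt.\]
By \eqref{eq:Ymom} and \eqref{eq:Ylat}, at time $t=jL+s$ we have
\[\E\pi_t^4\leq\E\pi_t^2\leq\kappa s^2/2+C/N^2.\]

Given $\mathcal H_t$, the state takes the values $\bar x_t\pm Y_t$ and has total variance $\|Y_t\|^2(1-\pi_t^2)$. The Cauchy--Schwarz inequality and \eqref{eq:Ymom} yield
\[\E\|x_t-\check x_t\|^2\geq\kappa s\Big(1-\sqrt{3\kappa s^2/2+C/N^2}\Big).\]
As $N\to\infty$, the average of the right-hand side over $s\in[0,L]$ tends to
\[\frac{\kappa L}2-\frac{\kappa L^2}3\sqrt{\frac{3\kappa}2}=\sqrt{\frac{3\kappa}{128}}>\frac{\sqrt\kappa}7.\]
The bound is uniform in $j$ and in the policy. Fixing a large $N$ proves the lower bound.

For the converse, use unit 3 with an isotropic gain:
\[d\check x=(\Omega\check x-v\iota)\,dt+\tfrac{\sqrt\kappa}2(dy^3-\check x\,dt),\qquad\check x_0=0.\]
Its error has the form in Lemma~\ref{lem:skew} with $G=\frac{\sqrt\kappa}2I$ and $h=\kappa+\frac\kappa2\tr\Lambda^{-1}\leq2\kappa$. By \eqref{eq:U}, its mean square error $k(t)$ obeys $\dot k\leq2\kappa-\sqrt\kappa\,k$ with $k(0)=2$. Hence $k(t)\leq2\sqrt\kappa$.
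\end{proof}

\section{Case Study}\label{sec:case}

In this section, we evaluate the bounds for the robot with identical units. All values come from the formulas above, and no simulation is involved. Rescaling the unit of length does not change $\kappa$, so the noise can be made as small as desired. In particular, we can arrange that $P=0.45I$, and the covariance predicate becomes the constraint $\tr P\leq0.9$ used in \cite{nlc}.

Suppose that the lateral slip has $\beta$ times the standard deviation of the longitudinal slip, and that the lateral sensors are $\beta$ times as precise. Then $\kappa=1+\beta^2$. The nominal $99\%$ confidence disk of the filter is $\{Z\leq9.21\}$. Table~\ref{tab} gives the worst-case long-run fraction of time that the state spends outside this disk. It also gives the smallest radius, in reported standard deviations, that guarantees $99\%$ coverage under all attacks. By Theorems~\ref{thm:upper} and~\ref{thm:attack}, these values are the same for every $0$-correct policy and every lane width.

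\begin{table}[h]
\centering
\caption{Worst-case coverage of the attack-free filter.}\label{tab}
\begin{tabular}{cccc}
\toprule
$\beta$&$\kappa$&Time outside nominal disk&Radius needed\\
\midrule
1&2&$0.01$&$3.03$\\
3&10&$0.51$&$4.82$\\
5&26&$0.999$&$6.76$\\
7&50&$>0.999$&$8.73$\\
\bottomrule
\end{tabular}
\end{table}

A threefold anisotropy is thus enough to turn $99\%$ coverage into about $49\%$, while the covariance predicate holds at all times. By \eqref{eq:balance}, the excess error lies along the heading, so it affects quantities such as following or docking distance.

The narrow lanes of Theorem~\ref{thm:noattack} arise from tight chance constraints. With $P=I$, the predicate $|[\hat x]_2|+3\sqrt{[P]_{22}}\leq3.25$ is \eqref{eq:spec} with $\delta=1/4$. For an $\epsilon$-correct policy, it forces an average squared error of at least $\kappa/16$ in attack-free runs, with probability at least $1-2\epsilon$. With a known pattern, the same predicate is met with mean square error $2$.

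\section{Conclusion}\label{sec:conclusion}

We showed that a filter that reads no corrupted sensor can still be corrupted through the input. For plants that are affine in the state and have stiffness $\kappa$, the worst-case long-run tail of its normalized squared error is exactly the $\chi^2_\kappa$ tail. Replacing $\chi^2_n$ quantiles by $\chi^2_\kappa$ quantiles therefore restores long-run coverage, and no smaller quantile is valid for the whole class. On a planar robot, every probability-one policy is exposed to this worst case, and to an error of order $\sqrt\kappa$ for every estimator. With tight margins, the filters lose their accuracy even without an attack. Our long-run lower bounds require either $\epsilon=0$ or a narrow lane. The case of a wide lane with fixed $\epsilon>0$, and the exact constant in Theorem~\ref{thm:all}, remain open.

\end{document}
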